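# Higher-Order Model Checking under Call-by-Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order model checking decides the regular properties of simply typed recursive programs over finite data, provided they are evaluated by name or by value. We study these programs under call-by-need, without cyclic thunks. A thunk performs its output events only when it is first forced, as in Haskell's lazy IO. For deterministic programs of any order, we show that every MSO property of the finite or infinite trace is decidable. With nondeterministic choice this fails, and we find the exact boundary for stutter-invariant specifications of finite traces. Model checking is decidable at all orders if the specification is closed under deleting an event that has occurred before, and is undecidable at order three otherwise. For example, one can decide whether a lazy program may read from a closed file, but not if files can be reopened.

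## 1 Introduction

Higher-order model checking rests on a theorem of Ong [2006]: the tree generated by a simply typed recursive program has a decidable monadic second-order (MSO) theory. The programs in that theorem are evaluated by name, and the method extends to evaluation by value [Kobayashi 2013; Tsukada and Kobayashi 2014]. Haskell uses a third strategy, call-by-need, in which an argument is evaluated when first demanded and its value is then remembered.

Jochems, Jones and Ramsay [2023] recast higher-order model checking as the solving of higher-order *monadic shallow linear* (MSL) Horn constraints. Their running example is a Haskell program that, through lazy IO, reads from a file it has already closed. They encode this program by hand and set aside a general treatment of lazy IO.

In this work we ask how far the exact verification of lazy programs can go.

### 1.1 Traces of lazy programs

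Consider a program that suspends a read, forces it, closes the file and uses the result again:

$$\mathsf{let}\ x=\mathsf{emit}\ \mathit{read}\ \mathsf{in}\ (x;\ \mathsf{emit}\ \mathit{close};\ x)$$

By need its trace is *read close*. By name it is *read close read*, a false alarm. If we delete the first use of $x$, the trace by need becomes *close read*, an error that evaluation by value misses. So neither of the usual strategies can stand in for laziness.

The difficulty is that every thunk carries a bit of state, recording whether it has been forced, and a program can allocate any number of thunks. Boolean references make reachability undecidable [Kobayashi 2025]. The bit in a thunk is weaker, since the program cannot read it and only the trace reveals it.

### 1.2 Contributions of this paper

All results concern the simply typed language of Section 2. It has Booleans, recursion and output events, but no recursive types or cyclic thunks.

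**I. Decidability for deterministic programs.** It is decidable whether the trace of a deterministic lazy program satisfies an MSO sentence (Theorem 4.1). Moreover, the Church-encoded inputs on which it does form an effectively regular set. The key observation is that, when an argument is copied, a finite amount of information determines which copy will force a given thunk first.

**II. A dichotomy for nondeterministic programs.** Let $S$ be a stutter-invariant set of finite traces, such as one defined in LTL without the next operator. Whether all terminating runs have their trace in $S$ is decidable if, and only if, $S$ is closed under deleting an event that has occurred before (Theorem 5.4). When $S$ is prefix-closed, the same holds for safety of all runs. Undecidability already occurs at order three.

**III. A two-sided dichotomy for LTL.** An LTL property of finite traces and its negation can both be model checked if, and only if, the property depends on only the first $\ell$ occurrences of each event, for some $\ell$ (Theorem 5.5).

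**IV. Application to lazy IO.** Reading after closing, closing twice and failing to close are decidable at all orders. This holds for any number of dynamically created handles, provided they are neither reopened nor compared (Section 6).

### 1.3 Wider significance

For call-by-name programs, nondeterminism costs nothing in decidability, since a choice is one more node of the generated tree. Under call-by-need it separates the decidability of all of MSO from the undecidability of "every request is eventually answered".

The results also tell the designer of a constraint-based verifier where approximation is unavoidable. On one side of the dichotomy there is an exact finite abstraction. On the other, no computable translation into MSL, or into any other decidable class of constraints, can be exact.

### 1.4 Outline

Section 2 defines the language, and Section 3 translates it into a pure λ-calculus. Sections 4 and 5 treat deterministic and nondeterministic programs. Section 6 gives the application and Section 7 discusses related work. Two operational proofs are in the appendix.

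## 2 Lazy Programs

Fix a finite alphabet $A$ of *events*.

**Definition 2.1 (Syntax).** Types are $\sigma::=\mathsf{bool}\mid\sigma\to\sigma$, with $\mathrm{ord}(\mathsf{bool})=0$ and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. Terms are

$$\begin{aligned}e::={}&x\mid f\mid \mathsf{tt}\mid\mathsf{ff}\mid\lambda x.e\mid e\,e\mid \mathsf{let}\ x=e\ \mathsf{in}\ e\mid \mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\\ &\mid e;e\mid \mu f.e\mid\mathsf{emit}\ a\mid\mathsf{flip}\mid\mathsf{stop}\end{aligned}$$

Typing is as usual, and $\mathsf{let}$ is not recursive. The terms $\mathsf{emit}\ a$ and $\mathsf{flip}$ have type $\mathsf{bool}$, and $\mathsf{stop}$ has every type. In $e;e'$ the term $e$ may have any type, as with Haskell's `seq`.

A *program* is a closed term of type $\mathsf{bool}$. Its *order* is the largest order of the type of a subterm. A term is *deterministic* if it has no $\mathsf{flip}$, and *recursion-free* if it has no $\mu$.

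We use the standard reduction of the call-by-need calculus [Ariola and Felleisen 1997; Maraist et al. 1998], in which the enclosing $\mathsf{let}$s form the heap.

**Definition 2.2 (Reduction).** Values, answers, frames and evaluation contexts are

$$\begin{aligned}v&::=\mathsf{tt}\mid\mathsf{ff}\mid\lambda x.e\qquad\qquad N::=v\mid\mathsf{let}\ x=e\ \mathsf{in}\ N\\ F&::=\Box\,e\mid\mathsf{if}\ \Box\ \mathsf{then}\ e\ \mathsf{else}\ e\mid\Box;e\\ E&::=\Box\mid F[E]\mid\mathsf{let}\ x=e\ \mathsf{in}\ E\mid\mathsf{let}\ x=E\ \mathsf{in}\ E'[x]\end{aligned}$$

Write $F\bullet v$ for the result of giving a value to a frame. Thus $(\Box\,e')\bullet\lambda x.e$ is $\mathsf{let}\ x=e'\ \mathsf{in}\ e$, a conditional selects its branch, and $(\Box;e)\bullet v$ is $e$. The following rules apply in any evaluation context, with renaming to avoid capture.

$$\begin{array}{ll}
\text{(Frame)}&F[v]\to F\bullet v\\
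\text{(Copy)}&\mathsf{let}\ x=v\ \mathsf{in}\ E[x]\to\mathsf{let}\ x=v\ \mathsf{in}\ E[v]\\
\text{(Lift)}&F[\mathsf{let}\ x=e\ \mathsf{in}\ N]\to\mathsf{let}\ x=e\ \mathsf{in}\ F[N]\\
\text{(Assoc)}&\mathsf{let}\ y=(\mathsf{let}\ x=e\ \mathsf{in}\ N)\ \mathsf{in}\ E[y]\to\mathsf{let}\ x=e\ \mathsf{in}\ \mathsf{let}\ y=N\ \mathsf{in}\ E[y]\\
\text{(Unfold)}&\mu f.e\to e[\mu f.e/f]\\
\text{(Emit)}&\mathsf{emit}\ a\xrightarrow{a}\mathsf{tt}\\
\text{(Flip)}&\mathsf{flip}\to\mathsf{tt}\qquad\mathsf{flip}\to\mathsf{ff}
\end{array}$$

As usual, a program is an answer, has the form $E[\mathsf{stop}]$, or decomposes uniquely into an evaluation context and a redex.

### 2.1 Traces and decision problems

A *run* is a maximal reduction sequence, and it is *terminating* if it is finite. Its *trace* is its sequence of events. For $S\subseteq A^*$ we consider two problems, each taking a program as input.

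- $\mathrm{MC}(S)$: is the trace of every terminating run in $S$?
- $\mathrm{Safe}(S)$, for prefix-closed $S$: is every finite prefix of the trace of every run in $S$?

### 2.2 Example: a lazily read file

The contents of a file of unknown length can be represented by their fold:

$$\mu f.\ \mathsf{emit}\ \mathit{read};\ \mathsf{if}\ \mathsf{flip}\ \mathsf{then}\ \lambda g\,b.\,b\ \mathsf{else}\ \mathsf{let}\ \mathit{rest}=f\ \mathsf{in}\ \lambda g\,b.\,g\,(\mathit{rest}\ g\ b)$$

Here $\mathsf{flip}$ stands for the end-of-file test. If this term is bound by a $\mathsf{let}$, each position is read at most once, when a consumer first reaches it.

## 3 From Lazy Programs to Pure λ-Terms

We remove the heap, then recursion, and finally express what remains in the simply typed λ-calculus.

### 3.1 Elimination of the heap

The idea is to evaluate each thunk at once, giving a fresh name to every event it would perform. Each use of the thunk replays those names, and only the first occurrence of a name counts. The program of Section 1.1 produces $\alpha\beta\alpha$, where $\alpha$ names the read and $\beta$ the close.

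Take infinitely many *names* labelled by each event. For a word $u$ of names, let $\mathrm{tr}(u)$ be obtained by keeping the first occurrence of each name and replacing it by its label. A *result* $r$ is a closed value or $\bot$. We extend terms with *records* $[u,r]$.

**Definition 3.1 (Eager evaluation).** On closed recursion-free terms, $e\Downarrow(u,r)$ is given by

$$v\Downarrow(\varepsilon,v)\qquad[u,r]\Downarrow(u,r)\qquad\mathsf{stop}\Downarrow(\varepsilon,\bot)$$

$$\mathsf{emit}\ a\Downarrow(\alpha,\mathsf{tt})\qquad\mathsf{flip}\Downarrow(\varepsilon,\mathsf{tt})\qquad\mathsf{flip}\Downarrow(\varepsilon,\mathsf{ff})$$

$$\frac{e\Downarrow(u,r)\quad e'[[u,r]/x]\Downarrow(u',r')}{\mathsf{let}\ x=e\ \mathsf{in}\ e'\Downarrow(u',r')}\qquad\frac{e\Downarrow(u,v)\quad F\bullet v\Downarrow(u',r)}{F[e]\Downarrow(uu',r)}\qquad\frac{e\Downarrow(u,\bot)}{F[e]\Downarrow(u,\bot)}$$

Each use of the axiom for $\mathsf{emit}\ a$ takes a fresh name $\alpha$ labelled $a$.

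This is call-by-value evaluation of a simply typed term, so by the usual reducibility argument it terminates however the flips fall. Each term therefore has at least one derivation, and finitely many up to the choice of names.

**Theorem 3.2.** *Every run of a recursion-free program $P$ terminates, and the set of traces of $P$ is $\{\mathrm{tr}(u)\mid P\Downarrow(u,r)\}$.*

The proof is in Appendix A.

### 3.2 Elimination of recursion

Add two events $\sharp$ and $\dagger$, and put $A'=A\cup\{\sharp,\dagger\}$. For a term $\mu f.e$, write $e^0[d]=d$ and $e^{j+1}[d]=e[e^j[d]/f]$. For $n\ge0$ and $k\ge1$, obtain $P_{n,k}$ from $P$ by replacing each $\mu f.e$, innermost first, with

$$e^n\big[\,\mathsf{emit}\ \sharp;\ e^k[\,\mathsf{emit}\ \dagger;\ \mathsf{stop}\,]\,\big].$$

To describe its runs, give every $\mu$-term of $P$ *depth* $0$. When a $\mu$-term of depth $j$ is unfolded, the copies substituted for its variable get depth $j+1$, and all other $\mu$-terms keep their depths. A run *reaches depth $j$* when its next step is to unfold a $\mu$-term of that depth.

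**Lemma 3.3.** *The traces of $P_{n,k}$ are obtained from the runs of $P$ by emitting $\sharp$ whenever depth $n$ is reached, and by emitting $\dagger$ and stopping when depth $n+k$ is first reached. Every infinite run of $P$ reaches every depth.*

This is also proved in Appendix A. Note that reaching depth $j$ takes at least $j$ steps.

### 3.3 The translation

Let $\Lambda$ be the simply typed λ-calculus with base types $\mathsf w$ (words) and $o$ (answers), and constants

$$\varepsilon:\mathsf w\qquad\cdot:\mathsf w\to\mathsf w\to\mathsf w\qquad\mathsf{end}:\mathsf w\to o\qquad\oplus:o\to o\to o\qquad\nu_a:(\mathsf w\to o)\to o\quad(a\in A').$$

A closed η-long normal form of type $o$ is a finite tree. Its inner nodes are $\oplus$ and binders $\nu_a(\lambda\alpha.\,-)$. Its leaves are terms $\mathsf{end}\ u$, where we read $u$ as a word of bound names.

We write Definition 3.1 in continuation-passing style. The types of values, results and computations are

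$$\begin{aligned}V\mathsf{bool}&=o\to o\to o& R\sigma&=o\to(V\sigma\to o)\to o\\ V(\sigma\to\tau)&=\mathsf w\to R\sigma\to C\tau& C\sigma&=(\mathsf w\to R\sigma\to o)\to o.\end{aligned}$$

Put $\mathsf{none}=\lambda s\,c.\,s$, $\ \mathsf{some}\ v=\lambda s\,c.\,c\,v$, $\ \mathsf{ret}\ v=\lambda\kappa.\,\kappa\,\varepsilon\,(\mathsf{some}\ v)$ and

$$\mathsf{bind}\ m\ g=\lambda\kappa.\,m\,\big(\lambda u\,r.\ r\ (\kappa\,u\ \mathsf{none})\ (\lambda v.\,g\,v\,(\lambda u'r'.\,\kappa\,(u\cdot u')\,r'))\big).$$

A variable $x:\sigma$ becomes two variables $x_1:\mathsf w$ and $x_2:R\sigma$. Recursion is left to free variables $Y_\sigma:(C\sigma\to C\sigma)\to C\sigma$.

$$\begin{aligned}
\langle x\rangle&=\lambda\kappa.\,\kappa\,x_1x_2 &\langle\lambda x.e\rangle&=\mathsf{ret}(\lambda x_1x_2.\langle e\rangle)\\
\langle\mathsf{tt}\rangle&=\mathsf{ret}(\lambda p\,q.\,p)&\langle\mathsf{ff}\rangle&=\mathsf{ret}(\lambda p\,q.\,q)\\
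\langle f\rangle&=f&\langle\mu f.e\rangle&=Y_\sigma(\lambda f.\langle e\rangle)\\
\langle\mathsf{stop}\rangle&=\lambda\kappa.\,\kappa\,\varepsilon\ \mathsf{none}&\langle\mathsf{flip}\rangle&=\lambda\kappa.\,\langle\mathsf{tt}\rangle\kappa\oplus\langle\mathsf{ff}\rangle\kappa
\end{aligned}$$

$$\begin{aligned}
\langle\mathsf{emit}\ a\rangle&=\lambda\kappa.\,\nu_a(\lambda\alpha.\,\kappa\,\alpha\,(\mathsf{some}(\lambda p\,q.\,p)))\\
\langle\mathsf{let}\ x=e\ \mathsf{in}\ e'\rangle&=\lambda\kappa.\,\langle e\rangle(\lambda x_1x_2.\langle e'\rangle\kappa)\\
\langle e\,e'\rangle&=\mathsf{bind}\ \langle e\rangle\ (\lambda g\,\kappa.\,\langle e'\rangle(\lambda u\,r.\,g\,u\,r\,\kappa))\\
\langle\mathsf{if}\ e\ \mathsf{then}\ e_1\ \mathsf{else}\ e_2\rangle&=\mathsf{bind}\ \langle e\rangle\ (\lambda b\,\kappa.\,b\,(\langle e_1\rangle\kappa)(\langle e_2\rangle\kappa))\\
\langle e;e'\rangle&=\mathsf{bind}\ \langle e\rangle\ (\lambda v.\langle e'\rangle)
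\end{aligned}$$

Finally, at each type define

$$\mathsf{Bot}=\lambda\Phi.\langle\mathsf{emit}\ \dagger;\mathsf{stop}\rangle\qquad\mathsf{Step}=\lambda Y\Phi.\,\Phi(Y\Phi)\qquad\mathsf{Mark}=\lambda Y\Phi.\,\mathsf{bind}\ \langle\mathsf{emit}\ \sharp\rangle\ (\lambda v.\,Y\Phi)$$

and let $\mathsf{Run}=\lambda m.\,m(\lambda u\,r.\,\mathsf{end}\ u)$.

**Proposition 3.4.** *In $\mathsf{Run}\,\langle P\rangle$, substitute $\mathsf{Step}^n(\mathsf{Mark}(\mathsf{Step}^k\,\mathsf{Bot}))$ for each $Y_\sigma$. The traces of $P_{n,k}$ are the words $\mathrm{tr}(u)$ such that $\mathsf{end}\ u$ is a leaf of the normal form.*

*Proof.* The term is β-equal to $\mathsf{Run}\,\langle P_{n,k}\rangle$. Let $\hat\bot=\mathsf{none}$, and let $\hat v=\mathsf{some}\ s$ where $\langle v\rangle=\mathsf{ret}\ s$. Translate a record by $\langle[u,r]\rangle=\lambda\kappa.\,\kappa\,u\,\hat r$. Then substituting $[u,r]$ for $x$ corresponds to substituting $u,\hat r$ for $x_1,x_2$, and each equation of the translation is the matching rule of Definition 3.1.

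By induction on the evaluation of a closed recursion-free $e$, the term $\langle e\rangle\kappa$ reduces to a tree with one leaf $\kappa\,u\,\hat r$ for each derivation of $e\Downarrow(u,r)$. Now apply Theorem 3.2. ∎

## 4 Deterministic Programs and the Decision Procedure

A *combination* of closed terms $e_1,\dots,e_m$ is a well-typed term built from them by application alone. We view it as a finite tree.

**Theorem 4.1.** *Given closed deterministic terms $e_1,\dots,e_m$ and an MSO sentence $\varphi$ over finite and infinite words, one can construct a finite tree automaton that accepts exactly the combinations of type $\mathsf{bool}$ whose trace satisfies $\varphi$. In particular, MSO model checking of deterministic programs is decidable.*

Taking the $e_i$ to be a function and the constructors of a Church-encoded datatype, we can decide whether $\varphi$ holds on all inputs.

### 4.1 Erasing the copies that come too late

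When an argument is substituted for a parameter with several occurrences, every name inside it is copied. At most one copy provides the first occurrence of that name in the final word, so the others can be erased. An argument may contain any number of names. We show that they fall into finitely many classes, and that the class determines the copy to keep.

Fix finitely many closed $\oplus$-free terms of $\Lambda$. By λ-lifting, we may assume that they belong to a finite list of *combinators*. Each combinator has an equation $G\,y_1\cdots y_m=b_G$, where $b_G$ has base type and is built by application from the $y_i$, the constants and earlier combinators.

Add each $a\in A'$ as a constant of type $\mathsf w$, called a *letter*. A *configuration* is a closed applicative term over the combinators, the letters and the constants other than $\oplus$.

For a configuration $t$ of base type, replace **each occurrence** of a letter by its own fresh name with that label, and normalise. The normal form contains a single word $u$. Put $\mathrm{tr}(t)=\mathrm{tr}(u)$. Then

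$$\mathrm{tr}(s\cdot t)=\mathrm{tr}(s)\,\mathrm{tr}(t)\qquad\mathrm{tr}(\mathsf{end}\ t)=\mathrm{tr}(t)\qquad\mathrm{tr}(\nu_a\,t)=\mathrm{tr}(t\,a).\tag{1}$$

**Colours.** Let $D_{\mathsf w}=D_o=\{0,1,2\}$, and let $D_{\sigma\to\tau}$ be the set of all functions from $D_\sigma$ to $D_\tau$. Interpret $\varepsilon$ and the letters by $0$, $\mathsf{end}$ by the identity, and $\nu_a$ by $g\mapsto g(0)$. Let $c\cdot c'$ be $c$ if $c\ne0$, and $c'$ otherwise. Write $[\![t]\!]$ for the value of $t$.

Values are invariant under βη. Hence, if we instead give some names the colours $1$ and $2$, a term of base type evaluates to the colour of the leftmost coloured name in its word. It evaluates to $0$ if there is none.

**Definition 4.2 (Roles and filters).** The *role* of an occurrence of a letter in a configuration $t:\sigma$ is the pair $(\delta_1,\delta_2)\in D_\sigma^2$, where $\delta_i$ is the value of $t$ when that occurrence alone is given colour $i$. For $X\subseteq D_\sigma^2$, the configuration $t|X$ is obtained by replacing with $\varepsilon$ every occurrence whose role is not in $X$.

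Filtering changes neither $[\![t]\!]$ nor the roles of the remaining occurrences. Therefore

$$(t|X)|X'=t|(X\cap X')\qquad\qquad(s\,t)|X=(s|X_1)\,(t|X_2),\tag{2}$$

where

$$X_1=\{\delta\mid(\delta_1[\![t]\!],\delta_2[\![t]\!])\in X\}\qquad X_2=\{\delta\mid([\![s]\!]\delta_1,[\![s]\!]\delta_2)\in X\}.$$

Now fix a combinator $G$, values $\bar d$ for its parameters, and an occurrence $p$ of a parameter $y_j$ in $b_G$. Let $X_p(\bar d)$ consist of the pairs $\delta$ that pass the following test for every other occurrence $p'$ of $y_j$. Evaluate $b_G$ with $\delta_1$ at $p$, with $\delta_2$ at $p'$, and with $d_i$ at all remaining occurrences of each $y_i$. The result must not be $2$. The set $X_p(\bar d)$ is computable.

**Lemma 4.3 (Erasure).** *Let $t_1,\dots,t_m$ be configurations with values $\bar d$. Let $t'$ be obtained from $b_G$ by putting $t_j|X_p(\bar d)$ at each occurrence $p$ of each $y_j$. Then $\mathrm{tr}(G\,t_1\cdots t_m)=\mathrm{tr}(t')$.*

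*Proof.* Name the occurrences of letters in the $t_j$. In $b_G[\bar t/\bar y]$, rename the copy of $\alpha$ at occurrence $p$ to $\alpha_p$, and let $u$ be the word of the normal form.

Names have base type, so identifying them or replacing them by $\varepsilon$ commutes with normalisation. The word of $G\,t_1\cdots t_m$ is thus $u$ with every $\alpha_p$ renamed to $\alpha$. The word of $t'$ is $u$ with the filtered copies deleted.

Fix a name $\alpha$ in $t_j$, with role $\delta$. The test for $p$ and $p'$ computes the value of $b_G[\bar t/\bar y]$ when $\alpha_p$ has colour $1$ and $\alpha_{p'}$ has colour $2$. It gives $2$ exactly when $\alpha_{p'}$ occurs in $u$ with no earlier $\alpha_p$.

So if some copy of $\alpha$ occurs in $u$, the copy that occurs first survives and every other copy is erased. If no copy occurs, $\alpha$ contributes to neither word. Names bound by a $\nu_a$ are unaffected. Both traces therefore read off the labels at the same positions of $u$. ∎

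### 4.2 Finite summaries

Fix a morphism $h$ from $A'^*$ to a finite monoid $M$.

**Definition 4.4 (Summaries).** For a type $\sigma=\sigma_1\to\cdots\to\sigma_m\to b$ with $b$ a base type, define the finite set

$$\mathrm{Sum}_\sigma=D_\sigma\times\big(\mathcal P(D_\sigma^2)\times\mathrm{Sum}_{\sigma_1}\times\cdots\times\mathrm{Sum}_{\sigma_m}\to M\big).$$

By induction on $\sigma$, write $t\sim(d,\beta)$ if $[\![t]\!]=d$ and

$$h\big(\mathrm{tr}((t|X)\,t_1\cdots t_m)\big)=\beta(X,\rho_1,\dots,\rho_m)\quad\text{for all }X\text{ and all }t_i\sim\rho_i.$$

Define filtering and application of summaries by

$$\begin{aligned}(d,\beta)|X&=\big(d,\ (X',\bar\rho)\mapsto\beta(X\cap X',\bar\rho)\big)\\ (d,\beta)\mathbin{@}(d',\beta')&=\big(d\,d',\ (X,\bar\rho)\mapsto\beta(X_1,\ (d',\beta')|X_2,\ \bar\rho)\big),\end{aligned}$$

where $X_1,X_2$ are computed from $X,d,d'$ as in (2). At base type, put $\mathrm{val}(d,\beta)=\beta(D_b^2)$. Equations (2) give at once:

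- if $t\sim\rho$, then $t|X\sim\rho|X$;
- if $s\sim\rho$ and $t\sim\rho'$, then $s\,t\sim\rho\mathbin{@}\rho'$;
- if $t\sim\rho$ at base type, then $h(\mathrm{tr}(t))=\mathrm{val}(\rho)$.

**Proposition 4.5.** *For each letter, combinator and constant $c$ other than $\oplus$, one can compute a summary $[c]$ with $c\sim[c]$.*

*Proof.* The first component is $[\![c]\!]$. For a letter $a$, let $\beta(X)$ be $h(a)$ if $(1,2)\in X$, and $1$ otherwise.

The other symbols are unchanged by filtering. For $\varepsilon$ take $\beta(X)=1$. By (1), for $\cdot$, $\mathsf{end}$ and $\nu_a$ we may take respectively

$$\beta(X,\rho,\rho')=\mathrm{val}(\rho)\,\mathrm{val}(\rho'),\qquad\beta(X,\rho)=\mathrm{val}(\rho),\qquad\beta(X,\rho)=\mathrm{val}(\rho\mathbin{@}[a]).$$

Treat the combinators in the order of their definitions. Given summaries $\bar\rho$ with first components $\bar d$, evaluate $b_G$ using $@$, with $\rho_j|X_p(\bar d)$ at each occurrence $p$ of $y_j$. Let $\beta(X,\bar\rho)$ be $\mathrm{val}$ of the result.

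If $t_j\sim\rho_j$ for all $j$, the three facts above show that this element is $h(\mathrm{tr}(t'))$, for the term $t'$ of Lemma 4.3. By that lemma it equals $h(\mathrm{tr}(G\,t_1\cdots t_m))$. ∎

Thus $h(\mathrm{tr}(t))$ can be computed bottom-up, with finitely many values at each type.

### 4.3 Decision procedure

*Proof of Theorem 4.1.* Let $P$ be a combination of type $\mathsf{bool}$. It has a single run. Let $w_n$ be the trace of that run until it first reaches depth $n$, or the whole trace if it never does. By Lemma 3.3 each $w_n$ is finite. Writing $w_{n+1}=w_nz_n$, the trace of $P$ is $w_0z_0z_1\cdots$.

The trace of $P_{n,1}$ displays both words. The part before the first $\sharp$ is $w_n$, and the remainder, with $\sharp$ and $\dagger$ erased, is $z_n$.

By Büchi's construction [1962], one can compute a morphism $g$ from $A^*$ to a finite monoid such that the truth of $\varphi$ on a product of infinitely many finite words depends only on their images under $g$. To cover products that are finite words, we also let $g$ recognise $\{\varepsilon\}$ and the finite models of $\varphi$. Choose $h$ so that the image of the trace of $P_{n,1}$ determines $g(w_n)$ and $g(z_n)$.

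Apply Proposition 4.5 to the following closed terms:

- the translations $\langle e_i\rangle$, abstracted over their variables $Y_\sigma$;
- $\mathsf{Bot}$, $\mathsf{Step}$, $\mathsf{Mark}$ and $\mathsf{Run}$;
- terms $\mathsf{App}$ satisfying $\langle e\,e'\rangle=_\beta\mathsf{App}\,\langle e\rangle\langle e'\rangle$.

Only finitely many types are involved, and none of these terms contains $\oplus$.

The tuple of summaries of the terms $\mathsf{Step}^n(\mathsf{Mark}(\mathsf{Step}\ \mathsf{Bot}))$ is obtained by iterating a function on a finite set. It is therefore ultimately periodic in $n$, with a computable threshold $n_0$ and period $\pi$ that do not depend on $P$.

The tree automaton computes, at each node of $P$, the summaries of the translated subterm for all $n<n_0+\pi$. By Proposition 3.4, the state at the root determines $g(w_0)$ and the ultimately periodic sequence $g(z_0),g(z_1),\dots$. Choosing a word for each monoid element gives a finite or ultimately periodic word, on which $\varphi$ can be evaluated. This decides which states accept. ∎

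## 5 Nondeterministic Programs: the Dichotomy

With $\mathsf{flip}$, the copy that forces a thunk first depends on choices that have not yet been made, and Lemma 4.3 is unavailable. We can still follow a bounded number of names.

### 5.1 Early events are computable

For a finite or infinite word $w$, let $\mathrm{red}_\ell(w)$ keep only the first $\ell$ occurrences of each letter.

**Theorem 5.1.** *Given a program and $\ell\ge1$, one can compute the set of words $\mathrm{red}_\ell(w)$ for $w$ the trace of a terminating run. One can also compute the corresponding set for infinite runs.*

*Proof.* A *mark* is a pair $(a,i)$ with $a\in A'$ and $i\in\{1,\dots,\ell,\infty\}$. Let $K$ be the set of marks with $i\neq\infty$.

Interpret $\mathsf w$ as the finite set $W$ of repetition-free words of marks. The product concatenates and then keeps first occurrences. Interpret $o$ as $\mathcal P(K)\to\mathcal P(W)$, use full function spaces, and put

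$$\mathsf{end}(u)(U)=\{u\}\qquad\qquad(p\oplus q)(U)=p(U)\cup q(U)$$

$$\nu_a(g)(U)=g((a,\infty))(U)\ \cup\bigcup_{(a,i)\in K\setminus U}g((a,i))(U\cup\{(a,i)\}).$$

The value at $\emptyset$ of a closed normal form consists of the words obtained as follows. Choose a leaf $\mathsf{end}\ u$, mark the names bound above it without using any element of $K$ twice, and delete repeated marks from $u$.

Call such a word *good* if, for every $a$, its marks with label $a$ form a prefix of $(a,1)\cdots(a,\ell)(a,\infty)$. In a good word the finite marks belong to the first $\ell$ distinct names of each label in $u$. Deleting the marks $(a,\infty)$ and forgetting indices therefore gives $\mathrm{red}_\ell(\mathrm{tr}(u))$. Conversely, every leaf has a marking that gives a good word.

By Proposition 3.4, we can thus compute

$$O_{n,k}=\{\mathrm{red}_\ell(w)\mid w\text{ is a trace of }P_{n,k}\}$$

from the tuple of values of $\mathsf{Step}^n(\mathsf{Mark}(\mathsf{Step}^k\,\mathsf{Bot}))$. These tuples lie in a finite set. Let $Z_n$ be the set of those that arise for a fixed $n$ as $k\ge 1$ varies. Then $Z_0$ is computable, and $Z_{n+1}$ is the image of $Z_n$ under $\mathsf{Step}$. So we can list all the sets $Z_n$. Hence we can decide conditions on $O_{n,k}$ under either of the quantifier prefixes $\exists n\exists k$ and $\exists n\forall k$.

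For terminating runs, take the words without $\dagger$ in some $O_{n,k}$ and erase $\sharp$. This is correct by Lemma 3.3.

For infinite runs, we claim that $y\in A^*$ is the reduced trace of such a run if, and only if,

$$\exists n\ \forall k\ge1.\quad O_{n,k}\text{ contains a word of the form }y\,\sharp^j\dagger\text{ with }j\ge1.$$

Given the run, choose $n$ so large that the reduced trace is already $y$ when depth $n$ is first reached. Lemma 3.3 then gives the condition.

Conversely, the condition gives arbitrarily long finite reduction sequences of $P$ whose reduced trace is $y$, both on first reaching depth $n$ and at the end. By König's lemma there is an infinite run, each finite part of which begins one of these sequences. This run reaches depth $n$. Its reduced trace is $y$ at that point and at every later point. ∎

Call a language *increasing* if it has the form

$$A_0^*\,a_1\,A_1^*\cdots a_m\,A_m^*\qquad\text{with }A_0\subseteq A_1\subseteq\cdots\subseteq A_m\subseteq A.$$

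**Corollary 5.2.** *Given a program and a finite union $L$ of increasing languages, it is decidable whether some terminating run has its trace in $L$. It is also decidable whether the trace of some run has a prefix in $L$.*

*Proof.* It suffices to treat one increasing language. Add distinct events $\bar a_1,\dots,\bar a_m$. Replace each $\mathsf{emit}\ a$ by a choice between $\mathsf{emit}\ a$ and those $\mathsf{emit}\ \bar a_i$ with $a_i=a$. The questions become the same questions for $\bar L=A_0^*\,\bar a_1\,A_1^*\cdots\bar a_m\,A_m^*$.

A word is in $\bar L$ exactly when the $\bar a_i$ occur once each, in order, and the first occurrence of each other letter lies in a segment that allows it. This uses the inclusions between the $A_i$. So membership depends only on $\mathrm{red}_2$, and Theorem 5.1 applies. For the second question, note that the reductions of the prefixes of $w$ are the prefixes of $\mathrm{red}_2(w)$. ∎

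### 5.2 Laziness can compare two numbers

Suppose a program has a pool of $q$ thunks and makes $p$ calls, each of which forces at most one thunk of its choice. It can exhaust the pool exactly when $p\ge q$. The program cannot tell whether it has done so, but a final pass over the pool is silent exactly when it has.

**Theorem 5.3.** *Let $S\subseteq A^*$. Suppose there are words $w_1,w_2,w_3,z$ such that, for all $i,j\ge1$,*

$$w_1\,z^i\,w_2\,w_3\notin S\qquad\text{and}\qquad w_1\,z^i\,w_2\,z^j\,w_3\in S.$$

*Then $\mathrm{MC}(S)$ is undecidable for programs of order three. If $S$ is prefix-closed, so is $\mathrm{Safe}(S)$.*

*Proof.* It is undecidable whether two polynomials $g_1,g_2$ with natural coefficients agree at some $\bar n\in\mathbb N^m$ [Matiyasevich 1993]. Put $p=2g_1g_2$ and $q=g_1^2+g_2^2$. Then $p(\bar n)\ge q(\bar n)$ exactly when $g_1(\bar n)=g_2(\bar n)$.

*The pool.* Let $T=\mathsf{bool}\to\mathsf{bool}$, and extend $\mathsf{emit}$ to words by sequencing. Define $\mathit{empty}:T$ and $\mathit{add},\mathit{tick}:T\to T$ by

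$$\begin{aligned}\mathit{empty}&=\lambda b.\,\mathsf{tt}\\ \mathit{add}&=\lambda s.\ \mathsf{let}\ x=\mathsf{emit}\ z\ \mathsf{in}\ \lambda b.\ \mathsf{if}\ b\ \mathsf{then}\ (x;\,s\ \mathsf{tt})\ \mathsf{else}\ (\mathsf{if}\ \mathsf{flip}\ \mathsf{then}\ x\ \mathsf{else}\ s\ \mathsf{ff})\\ \mathit{tick}&=\lambda s.\,(s\ \mathsf{ff};\ s).\end{aligned}$$

Let $s$ be bound to $\mathit{add}^i\,\mathit{empty}$. Each of the $i$ applications of $\mathit{add}$ is evaluated at most once, silently, so all calls of $s$ share the same $i$ thunks $x$. The call $s\ \mathsf{tt}$ forces all of them. The call $s\ \mathsf{ff}$ forces any one of them, or none. Evaluating $\mathit{tick}^j\,s$ makes exactly $j$ calls $s\ \mathsf{ff}$.

*The polynomials.* Let $d$ bound the degrees of $p$ and $q$. The program is a recursive function with parameters $c_\gamma,t_\gamma:T\to T$, one pair for each exponent vector $\gamma\in\{0,\dots,d\}^m$. Its invariant is that $c_\gamma$ and $t_\gamma$ are composites of $\bar n^\gamma$ copies of $\mathit{add}$ and of $\mathit{tick}$ respectively. A composite $\lambda s.\,c\,(c'\,s)$ is a value, so sharing it has no effect.

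Initially $\bar n=0$, so $c_0=\mathit{add}$, $t_0=\mathit{tick}$, and the other parameters are the identity. At each call the function chooses either to increment some $n_i$ or to finish.

To increment $n_i$, it calls itself with $c_\gamma$ replaced by the composite of $\binom{\gamma_i}{j}$ copies of $c_{\gamma[i:=j]}$ for each $j\le\gamma_i$, and likewise for $t_\gamma$. The binomial theorem preserves the invariant.

To finish, it composes its parameters according to the coefficients of $q$ and $p$. This gives $c$, made of $q(\bar n)$ copies of $\mathit{add}$, and $t$, made of $p(\bar n)$ copies of $\mathit{tick}$. It then runs

$$\mathsf{emit}\ w_1z;\ \ \mathsf{let}\ s=c\ \mathit{empty}\ \mathsf{in}\ (t\,s;\ \mathsf{emit}\ w_2;\ s\ \mathsf{tt};\ \mathsf{emit}\ w_3).$$

*The traces.* The parameters have order two, so the program has order three. The traces of its terminating runs are

$$w_1\,z^{1+j}\,w_2\,z^{q(\bar n)-j}\,w_3\qquad\text{for }\bar n\in\mathbb N^m\text{ and }0\le j\le\min(p(\bar n),q(\bar n)).$$

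Such a trace is outside $S$ exactly when $j=q(\bar n)$. So the program violates $S$ exactly when $p(\bar n)\ge q(\bar n)$ for some $\bar n$.

Its infinite runs emit nothing. If $S$ is prefix-closed then $\varepsilon\in S$, since $S$ is nonempty, and $\mathrm{Safe}(S)$ agrees with $\mathrm{MC}(S)$ on this program. ∎

### 5.3 The classification

Call $S$ *stutter-invariant* if $w_1aw_2\in S\iff w_1aaw_2\in S$ for all words $w_1,w_2$ and events $a$. Call it *closed under deleting repeats* if

$$w_1\,a\,w_2\,a\,w_3\in S\quad\Longrightarrow\quad w_1\,a\,w_2\,w_3\in S.$$

**Theorem 5.4 (Dichotomy).** *Let $S\subseteq A^*$ be stutter-invariant. If $S$ is closed under deleting repeats, then $\mathrm{MC}(S)$ is decidable for programs of all orders. Otherwise it is undecidable at order three. When $S$ is prefix-closed, the same holds for $\mathrm{Safe}(S)$.*

*Proof.* If closure fails, stutter-invariance gives the hypothesis of Theorem 5.3 with $z=a$.

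Suppose closure holds. Write $w\sqsubseteq w'$ if $w$ is obtained from $w'$ by deleting occurrences that are not the first of their letter. The complement $L$ of $S$ is upward closed for $\sqsubseteq$.

Underline the first occurrence of each letter in every word. If $w$ and $w'$ use the same letters, and the underlined $w$ is a subsequence of the underlined $w'$, then $w\sqsubseteq w'$. By Higman's lemma [1952], $\sqsubseteq$ is therefore a well-quasi-order, and $L$ is the upward closure of finitely many words.

The upward closure of $a_1\cdots a_m$ is $a_1A_1^*\cdots a_mA_m^*$ with $A_i=\{a_1,\dots,a_i\}$. This language is increasing, so Corollary 5.2 applies. ∎

The theorem does not assume that $S$ is regular. If $S$ is given by a finite automaton and is closed under deleting repeats, the finite union can be found by enumeration, so the algorithm is uniform in $S$.

Without stutter-invariance we obtain a classification of complementary pairs.

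**Theorem 5.5.** *Let $S\subseteq A^*$ be definable in LTL. Then $\mathrm{MC}(S)$ and $\mathrm{MC}(A^*\setminus S)$ are both decidable if, and only if, there is an $\ell$ such that membership of $w$ in $S$ depends only on $\mathrm{red}_\ell(w)$.*

*Proof.* The "if" direction follows from Theorem 5.1.

For the converse, let $h:A^*\to M$ be the syntactic morphism of $S$. Since $S$ is definable in LTL, $M$ is finite and aperiodic [Diekert and Gastin 2008]. Suppose $eme\ne em$ for some $m$ and some idempotent $e$. Choose $z,w_2$ with images $e,m$, and a context $w_1,w_3$ that separates the two products. Theorem 5.3 then applies to $S$ or to its complement. So we may assume that $eme=em$ always.

Let $\ell=|M|+1$, and let $w$ contain at least $\ell$ occurrences of $a$. It suffices to show $h(wa)=h(w)$, since we can then delete the late occurrences of each letter one at a time.

Two of the prefixes of $w$ that end just before an $a$ have the same image. So $w=w_1zw_2$ with $z=az'$ and $h(w_1z)=h(w_1)$. Let $e$ be the idempotent power of $h(z)$. Then $h(w)=h(w_1)\,e\,h(w_2)$, and aperiodicity gives $e\,h(z)=e$. Hence

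$$(e\,h(a)\,e)\,(e\,h(z')\,e)=e\,h(z)\,e=e.$$

So $e\,h(a)\,e$ is a unit of the finite aperiodic monoid $eMe$, and must equal $e$. Thus $e\,h(a)=e$, and

$$h(wa)=h(w_1)\,e\,h(w_2)\,e\,h(a)=h(w_1)\,e\,h(w_2)\,e=h(w).\qquad∎$$

## 6 Application to Lazy IO

Suppose programs can open fresh handles, pass them around, and read or close them, but cannot compare them. We follow one handle, chosen nondeterministically, as do Kobayashi [2013] and Jochems et al. [2023]. A handle is represented by a Boolean saying whether it is followed:

$$\mathit{new}=\mathsf{if}\ \mathsf{flip}\ \mathsf{then}\ \mathsf{emit}\ \mathit{open}\ \mathsf{else}\ \mathsf{ff}\qquad\qquad\mathit{op}_a\ h=\mathsf{if}\ h\ \mathsf{then}\ \mathsf{emit}\ a\ \mathsf{else}\ \mathsf{tt}.$$

The traces with exactly one *open* are precisely the histories of individual handles. Put $B=\{\mathit{read},\mathit{close}\}$.

- **Reading after closing** is a prefix in $\mathit{open}\,B^*\,\mathit{close}\,B^*\,\mathit{read}\,B^*$. This language is increasing, so the error is decidable. Closing twice is similar.
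- **Failing to close** means one *open* and no *close*. This is visible in $\mathrm{red}_2$, so Theorem 5.1 decides it for terminating and infinite runs alike.
- **Reopening** changes the answer, even for one file. Let $S$ require that, at each *read*, the latest *open* or *close* is an *open*. This is stutter-invariant. It contains *open close open read* but not *open close read*, so $\mathrm{Safe}(S)$ is undecidable.

In the same way, "every request is eventually answered" is undecidable on terminating runs. It allows *request answer request answer* and forbids *request answer request*.

**Remark.** For finite traces, the interpretation in Theorem 5.1 can be written as higher-order Datalog, which is the fragment HOMSL(0) of Jochems et al. Read $o$ as a predicate on sets of marks and $\oplus$ as a choice between two clauses. Implement $\cdot$, $\nu_a$ and $\mathsf{end}$ by finite tables, and define each $Y_\sigma$ by one clause for $\mathsf{Bot}$ and one for $\mathsf{Step}$. The proofs above do not depend on this presentation.

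## 7 Conclusion and Related Work

For simply typed call-by-need programs without cyclic thunks, MSO model checking is decidable in the deterministic case. In the nondeterministic case, the stutter-invariant specifications of finite traces are completely classified.

**Open cases.** We have not classified $\mathrm{MC}(S)$ for every regular $S$. Strict alternation of two events, and the parity of the number of events, are covered by neither Corollary 5.2 nor Theorem 5.3. We also leave open general liveness for nondeterministic programs, orders below three, and cyclic thunks. The algorithms given here are non-elementary in the order, and we have not sought tight bounds.

### Related work

**Higher-order model checking and effects.** Dal Lago and Ghyselen [2024] study algebraic effects and handlers, and Kobayashi [2025] studies extensions that include references. Those features let a program react to an effect. Here the state of a thunk never influences a value, which is why the deterministic case remains decidable. Jochems et al. [2023] represent a suspended read by a term that runs at each demand. That suffices for their example, but does not account for memoisation.

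**Semantics of laziness.** Evaluating thunks in advance is the idea of the clairvoyant semantics of Hackett and Hutton [2019]. The Memorist semantics, described in [QuickChecking 2026, §2.1], gives thunks identities and computes costs from sets of dependencies. McDermott and Mycroft [2018] derive the effects of call-by-need programs from information about the uses of variables. Theorem 3.2 is an ordered version of these ideas. We know of no earlier counterpart to the results of Sections 4 and 5.

**Finite models and binders.** Deciding properties of recursion schemes in finite models is well established [Aehlig 2007; Salvati and Walukiewicz 2015]. Theorem 4.1 does not follow by applying Ong's theorem to the translation of Section 3, since the trace depends on which binder each name belongs to. With the binding relation available, MSO on Böhm trees is undecidable in general [Clairambault and Murawski 2013]. Lemma 4.3 shows that first occurrences need only finite information. The last step of Section 4.3 is the contraction method of Elgot and Rabin [1966].

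**Diophantine encodings.** Representing polynomials by functional arguments, in order to reduce from Hilbert's tenth problem, is a known technique; see Kobayashi, Dal Lago and Grellois [2020]. What Theorem 5.3 adds is the pool of thunks, through which memoisation performs the comparison.

## A Supporting Material for Section 3

Let $\theta$ range over closing substitutions of records for variables.

**Lemma A.1.** *A derivation of $E[e]\theta\Downarrow(u,r)$ evaluates the hole exactly once, by a subderivation $e\theta'\Downarrow(u_0,r_0)$ with $\theta'$ extending $\theta$. Moreover:*

1. *$u_0$ is a prefix of $u$;*
2. *if $r_0=\bot$, then $(u,r)=(u_0,\bot)$;*
3. *replacing this subderivation by one of $e'\theta'\Downarrow(u_0,r_0)$ gives a derivation of $E[e']\theta\Downarrow(u,r)$.*

*Proof.* We use induction on $E$, for all $e$ and $\theta$. The empty context is trivial. The case $F[E]$ follows from the two frame rules. For $\mathsf{let}\ x=e_1\ \mathsf{in}\ E$, apply the hypothesis with $\theta$ extended at $x$.

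For $\mathsf{let}\ x=E_1\ \mathsf{in}\ E_2[x]$, the first premise is $E_1[e]\theta\Downarrow(u_1,r_1)$. The hypothesis for $E_1$ gives uniqueness and (3), and relates $(u_0,r_0)$ to $(u_1,r_1)$ as in (1) and (2). In the second premise, the hole of $E_2$ holds the record $[u_1,r_1]$. So the hypothesis for $E_2$ relates $(u_1,r_1)$ to $(u,r)$ in the same way. ∎

*Proof of Theorem 3.2.* Write $\mathcal O(P)=\{\mathrm{tr}(u)\mid P\Downarrow(u,r)\}$. We compare derivations across a reduction step, using Lemma A.1 to work inside the evaluation context.

- **(Frame).** A derivation for $F[v]$ is one for $F\bullet v$ with a frame rule added. The outcome is the same.
- **(Copy).** The demanded variable has been replaced by a record $[\varepsilon,v\theta]$, which has the same outcome as $v\theta$.
- **(Lift), (Assoc).** Both sides have the same premises, grouped differently, and the same outcome.
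- **(Flip).** A derivation for $E[\mathsf{flip}]$ uses one of the two axioms at the hole. So $\mathcal O(E[\mathsf{flip}])=\mathcal O(E[\mathsf{tt}])\cup\mathcal O(E[\mathsf{ff}])$.
- **(Emit).** No rule inspects a word. So derivations for $E[\mathsf{emit}\ a]$ correspond to those for $E[\mathsf{tt}]$, by deleting everywhere the name $\alpha$ introduced at the hole. By Lemma A.1(1), the final word begins with $\alpha$. Hence $\mathcal O(E[\mathsf{emit}\ a])=a\,\mathcal O(E[\mathsf{tt}])$.

For termination, count the frame rules and the axioms for records, $\mathsf{emit}$ and $\mathsf{flip}$ in a derivation. Take the maximum over the finitely many derivations of the program. This number is unchanged by (Lift) and (Assoc), and decreases at every other step.

For each $\mathsf{let}$, now count the frame holes and $\mathsf{let}$-definitions that enclose it. The sum of these counts decreases under (Lift) and (Assoc). So every run terminates.

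If $P$ is an answer, then $\mathcal O(P)=\{\varepsilon\}$. The same holds for $E[\mathsf{stop}]$, by Lemma A.1(2). In both cases the set is nonempty because eager evaluation terminates. Well-founded induction on reduction now shows that $\mathcal O(P)$ is the set of traces of $P$. ∎

*Proof of Lemma 3.3.* Map a $\mu$-term of depth $j\le n+k$ to what remains of its expansion after the outer $j$ copies of its body have been removed, together with $\mathsf{emit}\ \sharp$ if $j>n$. Apply this throughout a term, innermost first. The map commutes with substitution and preserves values, answers and evaluation contexts. It therefore sends each step other than (Unfold) to a step of the same kind.

An unfolding at depth $n$ becomes the two steps that emit $\sharp$. One at depth $n+k$ becomes the emission of $\dagger$ followed by $\mathsf{stop}$. Any other unfolding leaves the image unchanged and uses up one of its finitely many copies of a body, so only finitely many of these occur in a row. By unique decomposition, the runs of $P_{n,k}$ are exactly the images of the runs of $P$, cut off at depth $n+k$.

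An infinite run that never reached depth $n+k$ would give an infinite run of $P_{n,k}$, contrary to Theorem 3.2. Finally, a run can reach depth $j+1$ only after it has reached depth $j$. ∎
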